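# A short proof of differential privacy for instance-based Laplacian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instance-based noise mechanisms perturb a query with noise whose scale depends on the dataset. The main theorem of Canard, Olivier and Quertier gives two conditions for such a mechanism to be $(\epsilon,\delta)$-differentially private. The conditions split the budget $\epsilon$ by means of weights $\alpha_x$.

In this paper, we derive privacy from one elementary inequality, with no exceptional set, truncation or tail estimate. The theorem cannot be proved exactly as printed, because it is false when the weights vary and $\epsilon$ is large. Our argument proves it for all parameters once one index is corrected. It also proves the printed statement when the weights are constant, as in both applications made by its authors, and for arbitrary weights when $\epsilon\le3$. A further computation determines exactly the pairs $(\epsilon,\delta)$ for which the printed statement is true.

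## 1 Introduction

### 1.1 Context and related work

The standard Laplacian mechanism [6] calibrates its noise to the worst dataset. Nissim, Raskhodnikova and Smith [7] showed that the scale may depend on the dataset, provided that it changes slowly between neighbors. Their analysis bounds the effects of a shift and of a dilation of the noise separately, and then combines them.

Canard, Olivier and Quertier [3, Theorem 8] proposed two conditions bearing directly on the noise parameters. Their argument bounds the ratio of densities on a good set and estimates the probability of its complement. It has two gaps, described in Section 4.

The closest earlier result, with the simplest complete proof that we know, is due to Bun and Steinke [2, Theorem 34]. It implies the constant-weight case of the theorem for $\delta<e^{-2}$, by a truncation argument.

Our ingredients are classical. The triangle inequality in the exponent is used in both [2] and [3]. Bounding one output probability by a function of the other is the Neyman–Pearson viewpoint, developed for privacy in [4]. The integral formula for the optimal $\delta$, which we need only for Theorem 6, is standard (see [1]).

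### 1.2 Details on our contributions

• Theorem 3 gives, with one short proof, the corrected theorem for all parameters, and the printed theorem for constant weights or for $\epsilon\le3$.

• Example 5 shows that the printed theorem is false in general, so a correction or a restriction is unavoidable.

• Theorem 6 proves the printed theorem at every pair $(\epsilon,\delta)$ where it is true, and refutes it at all others.

### 1.3 Organization of the paper

Section 2 fixes the notation and Section 3 states the results. Section 4 compares our argument with earlier ones, and Section 5 concludes. The proofs are in the Appendix (Section 6) and rely on no cited result.

## 2 Preliminaries

### 2.1 Privacy model

Datasets carry a symmetric neighboring relation $\sim$. Throughout, $\epsilon>0$, $0<\delta<1$ and $L=\ln(1/\delta)$.

**Definition 1 ($(\epsilon,\delta)$-differential privacy [5])** A real-valued mechanism $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* if
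$$\mathbb P(\mathcal A(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in S)+\delta$$
for every $x\sim x'$ and every Borel set $S$.

### 2.2 Instance-based Laplacian mechanisms

Let $f$ be a real-valued query and write $\Delta_{x,x'}=|f(x)-f(x')|$. We study
$$\mathcal A(x)=f(x)+Z/\lambda_x,$$
where $\lambda_x>0$ and $Z$ has density $\frac12e^{-|z|}$.

**Definition 2 (Calibration conditions)** Given weights $\alpha_x\in[0,1]$, we consider the following conditions, each required for all ordered pairs $x\sim x'$.

• Condition 1: $\ \lambda_x\,\Delta_{x,x'}\le\alpha_x\epsilon$.

• Condition 1′: $\ \lambda_{x'}\,\Delta_{x,x'}\le\alpha_x\epsilon$.

• Condition 2: $\ |1-\lambda_{x'}/\lambda_x|\,L\le(1-\alpha_x)\epsilon$.

Theorem 8 of [3] asserts that Conditions 1 and 2 imply $(\epsilon,\delta)$-differential privacy. Condition 1′ is the inequality that the argument in [3] actually uses.

## 3 Privacy of instance-based noise mechanisms

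### 3.1 Sufficient conditions for $(\epsilon,\delta)$-differential privacy

**Theorem 3** *Assume Condition 2, together with any one of the following:*

*(a) Condition 1′;*

*(b) Condition 1, with $\alpha_x$ independent of $x$;*

*(c) Condition 1, with $\epsilon\le3$.*

*Then $\mathcal A$ is $(\epsilon,\delta)$-differentially private.*

**Remark 4** • The idea is that $e^{-|Z|}$ is uniform on $(0,1)$. It follows that when the Laplace parameter is multiplied by $r$, an event of probability $p$ keeps probability at least $rp$ if $r\le1$, and at least $p^r$ if $r>1$.

• Both applications of the theorem in [3], to the LLS mechanism and to smooth sensitivity, take $\alpha_x=1/2$. They need only case (b).

### 3.2 When are the printed conditions sufficient?

**Example 5** Take two neighboring datasets $x,x'$, with $\epsilon=12$, $\delta=e^{-8}$ and
$$(f(x),\lambda_x,\alpha_x)=(0,1,\tfrac13),\qquad (f(x'),\lambda_{x'},\alpha_{x'})=(4,2,\tfrac23).$$
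Conditions 1 and 2 hold with equality at both datasets. Yet for $S=(-\infty,-5]$,
$$\mathbb P(\mathcal A(x)\in S)-e^\epsilon\,\mathbb P(\mathcal A(x')\in S)=\frac{e^{-5}-e^{12}e^{-18}}2=\frac{e^3-e^2}2\,\delta>6\delta .$$

To locate the failure exactly, we define for $r>1$
$$c(r)=\Big(1-\frac1r\Big)\,r^{-1/(r-1)}\in(0,1).$$

**Theorem 6** *Let $\rho>1$ solve $\rho-1/\rho=\epsilon/L$. Conditions 1 and 2 imply $(\epsilon,\delta)$-differential privacy, for all dataspaces, queries, noise parameters and weights, if and only if*
$$c(\rho)\,\delta^{1/\rho}\le\frac{2\delta}{1+\delta^2}.\tag{1}$$

**Remark 7** • The left side of (1) increases from $0$ to $1$ with $\rho$. So for each $\delta$, the printed theorem holds up to a finite threshold in $\epsilon$ and fails beyond it.

• By Theorem 3, this threshold is always at least $3$. For $\delta=1/64$ it is below $6.24$, since (1) fails at $\epsilon=9\ln2$, where $\rho=2$.

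## 4 Comparison with proofs from prior works

***The good-set argument from [3]***

This argument first drops the normalizing factor $\lambda_x/\lambda_{x'}$ from the ratio of the two densities. It then bounds $\lambda_{x'}\Delta_{x,x'}$ by $\alpha_x\epsilon$, whereas Condition 1 gives only $\alpha_{x'}\epsilon$. Example 5 shows that the second gap cannot be filled. In our proof the normalizing factor is useful: it turns $u^{r-1}$ into the derivative of $u^r$.

***Sliding and dilation from [7]***

This route needs a notion of admissible noise, two separate estimates and an intermediate distribution. We compare the two output distributions directly.

***Truncation from [2]***

Bun and Steinke prove that $\mathbb P(e^tZ+s\in S)\le e^\epsilon\,\mathbb P(Z\in S)+\delta$ whenever $\delta<e^{-2}$ and $\epsilon\ge|s|+(e^{|t|}-1)L-|t|$.

• Their proof is already short, and ours starts from the same triangle inequality. We dispense with the truncation level and the tail estimate, and we need no restriction on $\delta$.

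• No strength is lost. In the notation of Section 6.1, with $r=e^t$ and $r\mu=|s|$, their hypothesis gives $Kr\ge1$ if $r\le1$, and $Kr\ge\delta^{1-r}$ if $r>1$. Inequalities (2) and (3) below then yield their conclusion, with $\delta$ improved to $0$ and to $(1-1/r)\delta$ respectively.

## 5 Conclusion and future work

The privacy of instance-based Laplacian noise reduces to integrating a power of a uniform variable. The same integral shows that the weights may vary freely under Condition 1′, but only in the range (1) under Condition 1. It would be interesting to find the corresponding range for Gaussian noise.

## 6 Appendix

### 6.1 A short proof of $(\epsilon,\delta)$-differential privacy

**Proof of Theorem 3** Fix $x\sim x'$ and set
$$r=\lambda_{x'}/\lambda_x,\qquad \mu=\lambda_x\Delta_{x,x'},\qquad K=e^{\epsilon-r\mu}.$$
After the change of variable $z=\pm\lambda_x(y-f(x))$, the outputs $\mathcal A(x)$ and $\mathcal A(x')$ have densities $g(z)=\frac12e^{-|z|}$ and $h(z)=\frac r2e^{-r|z-\mu|}$. For a Borel set $S$, let $p=\int_Sg$ and $q=\int_Sh$. We must show that $p-e^\epsilon q\le\delta$.

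The variable $U=e^{-|Z|}$ is uniform on $(0,1)$, and the triangle inequality gives $e^\epsilon h(Z)/g(Z)\ge KrU^{r-1}$. Hence
$$e^\epsilon q\ \ge\ K\,\mathbb E\big[rU^{r-1}\mathbf 1_{Z\in S}\big]\ \ge\ \begin{cases}Krp&\text{if }r\le1,\\ Kp^r&\text{if }r>1.\end{cases}\tag{2}$$
Indeed, $U^{r-1}\ge1$ if $r\le1$. If $r>1$, then $rU^{r-1}$ increases with $U$, so among events of probability $p$ its integral is smallest on $\{U\le p\}$.

*Case $r\le1$.* Either Condition 1 or Condition 1′ at $x'$ gives $r\mu\le\alpha_{x'}\epsilon$. With Condition 2 at $x'$, we get $K\ge1+\epsilon-r\mu\ge1+(1/r-1)L$. Since $L\ge1-\delta$, this gives $Kr\ge r+(1-r)L\ge1-\delta$. Thus $p-e^\epsilon q\le\delta p\le\delta$.

*Case $r>1$.* The function $p-Kp^r$ of $p\ge0$ is largest at $p=(Kr)^{-1/(r-1)}$, so
$$p-e^\epsilon q\le c(r)\,K^{-1/(r-1)}.\tag{3}$$
Under (a) or (b) we have $r\mu\le\alpha_x\epsilon$. Condition 2 at $x$ then gives $K\ge e^{(r-1)L}$, and (3) is at most $\delta$.

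Under (c), adding Conditions 1 and 2, first at $x$ and then at $x'$, gives
$$\mu+(r-1)L\le\epsilon,\qquad r\mu+(r-1)L/r\le\epsilon.\tag{4}$$
The sum of these two inequalities rearranges to $\frac{\epsilon-r\mu}{r-1}\ge L-\frac\epsilon{r+1}$. So (3) is at most $c(r)e^{\epsilon/(r+1)}\delta$. This is at most $\delta$ when $\epsilon\le3$, because
$$\ln\frac1{c(r)}\ \ge\ \frac1r+\frac{\ln r}{r-1}\ \ge\ \frac3{r+1}.\tag{5}$$
The last step uses the midpoint bound $\int_1^r dt/t\ge2(r-1)/(r+1)$. ■

### 6.2 The exact range of the printed conditions

**Proof of Theorem 6** We assume Conditions 1 and 2 and keep the notation above. The case $r\le1$ and the derivation of (4) used no bound on $\epsilon$. So let $r>1$ and put $w=r\mu/(r-1)$. Then (4) reads
$$\frac\epsilon{r-1}\ge L+\frac wr,\qquad \frac\epsilon{r-1}\ge w+\frac Lr.\tag{6}$$

*The worst event.* The maximum $\delta^*$ of $p-e^\epsilon q$ is attained at $S=\{g>e^\epsilon h\}$, so
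$$\delta^*=\mathbb E\big[(1-e^\epsilon h(Z)/g(Z))_+\big].$$
Let $K'=e^{\epsilon+r\mu}$, and note that $K'\ge K\ge1$ by (4). The ratio $e^\epsilon h(Z)/g(Z)$ equals $KrU^{r-1}$ when $Z<0$, and $K'rU^{r-1}$ when $Z>\mu$. When $0\le Z\le\mu$, both the ratio and $K'rU^{r-1}$ are at least $1$, so we may replace the former by the latter.

The sign of $Z$ is uniform and independent of $U$, and for $M\ge1$,
$$\int_0^1(1-Mru^{r-1})_+\,du=c(r)M^{-1/(r-1)}.$$
Averaging over $M=K$ and $M=K'$ gives
$$\delta^*=c(r)\,e^{-\epsilon/(r-1)}\cosh w.\tag{7}$$
For $t\ge0$, define
$$G(r,t)=\ln c(r)-t/r+\ln\cosh t.$$
Inequality (1) says exactly that $G(\rho,L)\le0$.

*Necessity.* Take two neighboring datasets with
$$\lambda_x=1,\quad\lambda_{x'}=\rho,\quad\Delta_{x,x'}=\frac\epsilon{\rho+1},\quad\alpha_x=\frac1{\rho+1},\quad\alpha_{x'}=\frac\rho{\rho+1}.$$
Conditions 1 and 2 hold with equality, and we have $r=\rho$ and $w=L$. By (7), $\ln(\delta^*/\delta)=G(\rho,L)$. So privacy forces (1).

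*Sufficiency.* Assume $G(\rho,L)\le0$. We have
$$\ln(\delta^*/\delta)\le G(r,\min(w,L)).$$
For $w\le L$, this follows from (7) and the first inequality in (6). For $w>L$, it follows from (7), the second inequality in (6), and $\ln\cosh w-w\le\ln\cosh L-L$.

The function $G(r,\cdot)$ is convex and negative at $0$. It therefore suffices to find $T\ge\min(w,L)$ with $G(r,T)\le0$. Since
$$\partial_rG=\frac{\ln r}{(r-1)^2}+\frac t{r^2}>0,$$
the choice $T=L$ works when $r\le\rho$.

When $r>\rho$, we take $T=W(r)$, where $W(s)=s\big(\frac\epsilon{s-1}-L\big)$. By (6), $W(r)\ge w\ge0$. The function $W$ is decreasing and $W(\rho)=L$. Hence on $[\rho,r]$ we have $0\le W\le L$ and
$$-(s-1)W'=sL+W/s\ge(s+1/s)W.$$
Let $\varphi(s)=G(s,W(s))$, so that $\varphi(\rho)\le0$. To conclude that $\varphi(r)\le0$, it is enough to show that $\varphi'<0$ at every zero of $\varphi$ in $[\rho,r]$.

At such a zero $s$, the positive number $\ell=\ln(1/c(s))$ equals $\ln\cosh W-W/s$. The elementary bounds $W-\ln2\le\ln\cosh W\le W\tanh W$ then give
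$$W(1-1/s)\le\ell+\ln2,\qquad W(\tanh W-1/s)\ge\ell>0.$$
Therefore
$$\begin{aligned}(s-1)\varphi'(s)&=\frac{\ln s}{s-1}+\frac{W(1-1/s)}s+(s-1)W'\Big(\tanh W-\frac1s\Big)\\&\le\frac{\ln s}{s-1}+\frac{\ell+\ln2}s-\Big(s+\frac1s\Big)\ell\\&=\frac{\ln s}{s-1}+\frac{\ln2}s-s\ell\ <\ 0,\end{aligned}$$
where the last step uses the first inequality in (5). ■
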